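# SHARP CONVERGENCE RATES FOR GAUSS–NEWTON METHODS THAT IGNORE SATISFIED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided least-squares algorithms of Dennis, El-Alem, and Williamson discard every inequality that is strictly satisfied at the current point. We ask how fast a method can converge on the remaining information. We assume a Lipschitz continuous Jacobian and a local error bound, but no rank condition, convexity, or isolatedness of solutions.

The original algorithms can converge only linearly, even when the constraint gradients are independent. We show that a regularized Gauss–Newton method that stops just short of the full step is locally superlinearly convergent. Unless it terminates, its residuals satisfy $r_{k+1}\sim\omega(r_k)r_k^2$, where $\omega$ is any prescribed positive nonincreasing function with $r\omega(r)\to0$ as $r\to0$ and $\sum_j1/\omega(e^{-2^j})<\infty$. The summability condition is sharp: on an explicit system it is necessary for every choice of step lengths in $[0,1]$. In particular, no such choice is Q-quadratically convergent.

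A second algorithm, which stores one vector and a counter, is Q-quadratically convergent under the same assumptions. Both algorithms use one matrix factorization per iteration and, eventually, one function evaluation. All rates are asymptotic, with constants that may depend on the run.

**Key words.** one-sided least squares, system of inequalities, Gauss–Newton method, local error bound, superlinear convergence, active-set strategies

**AMS subject classifications.** 65K05, 65H10, 90C30

## 1. Introduction

In this paper, we study the rate of convergence of methods for the system

$$
c_i(x)=0,\quad i\in E,\qquad c_i(x)\le0,\quad i\in I, \tag{1.1}
$$

where $c_i:\mathbb R^n\to\mathbb R$ and the sets $E,I$ partition $\{1,\dots,m\}$. No relation between $m$ and $n$ is assumed. The residual of (1.1) is

$$
r(x)=\Big(\sum_{i\in E}c_i(x)^2+\sum_{i\in I}\max\{c_i(x),0\}^2\Big)^{1/2}.
$$

Let $X$ be the solution set. The *error bound* holds at $x_*\in X$ if, for some $\kappa>0$,

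$$
\operatorname{dist}(x,X)\le\kappa\,r(x)\quad\text{for all }x\text{ near }x_*. \tag{1.2}
$$

It holds for linear systems and under the Mangasarian–Fromovitz condition, and it allows dependent gradients and nonisolated solutions.

Dennis, El-Alem, and Williamson [6] minimize $\frac12r^2$ by two trust-region algorithms. At each point, these algorithms use only the equalities and the violated or binding inequalities. We call such a method *one-sided*. It never learns the value or the gradient of a strictly satisfied inequality, however small the slack. The analysis in [6] establishes global convergence and gives no rate. We ask what this loss of information costs in speed.

For linear inequalities, Han [10] proved finite termination of a method based on the same model; see also Bramley and Winnicka [3]. For nonlinear systems, Robinson [16] and Burke and Ferris [4] obtained quadratic convergence under regularity conditions, with convex subproblems that contain all the inequalities. For equations, Yamashita and Fukushima [18] and Fan and Yuan [8] showed that an error bound suffices. This was extended to constrained equations, and hence through slack variables to (1.1), by Kanzow, Yamashita, and Fukushima [12] and by Facchinei, Fischer, and Herrich [7]. These two methods use the satisfied constraints and solve a quadratic or linear program at every iteration.

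The published methods known to us that solve only linear systems need more than (1.2) for a superlinear rate. The projected method of [12] needs a condition under which the constraints are locally redundant; under weaker conditions Behling et al. [2] prove a linear rate. Xiao et al. [17] assume constraint nondegeneracy, and Hu et al. [11] assume local smoothness of the residual map, possibly along a manifold. Macconi, Morini, and Porcelli [13] assume an error bound in terms of the squared violations. The method of Charisopoulos and Davis [5] needs only values and subgradients of $r$, but it uses up to $n$ evaluations per superlinear step and assumes a uniform form of semismoothness along $X$. Each of the last two assumptions fails at the origin for the single inequality $x\le0$.

We prove the following results for systems with a Lipschitz continuous Jacobian. The key condition, on a positive nonincreasing function $\omega$, is

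$$
\sum_{j=1}^\infty\frac1{\omega(e^{-2^j})}<\infty. \tag{1.3}
$$

It holds if $\omega(r)=(\log\log(1/r))^2$ for small $r$, and fails if $\omega(r)=\log\log(1/r)$.

1. Both algorithms of [6] converge only linearly, from an open set of starting points, on two quadratic inequalities with independent gradients (Theorem 9.1).
2. Near a solution satisfying (1.2), a damped one-sided method without memory terminates or attains $r_{k+1}\sim\omega(r_k)r_k^2$, for any $\omega$ satisfying (1.3) and $r\omega(r)\to0$ (Theorem 8.2).
3. There is a system satisfying (1.2) on which (1.3) is necessary for such a rate, for all step lengths in $[0,1]$ along the Gauss–Newton direction (Theorem 9.2).
4. Near a solution satisfying (1.2), a one-sided method with one stored vector terminates or converges Q-quadratically (Theorem 8.3).

Thus the quadratic rate of [7] and [12] can be reached asymptotically without inequality-constrained subproblems and without the satisfied inequalities.

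The reason for damping is simple. A full step places the violated inequalities on their boundaries up to second-order terms, and those terms then decide which of them remain visible. A slightly shorter step keeps the significant ones violated.

Several of our tools are borrowed. The direction is Riley's iterated regularization [15], and the line search is two-sided, like Goldstein's [9]. Lemma 7.2 is a Łojasiewicz-type length estimate, as in [1]. Lemma 7.3 splits the singular values at the limit point, as in [8]. Step lengths tending to one in interior methods [19] and higher-order offsets in feasible methods [14] keep the iterates inside the feasible set. We use similar devices to keep them outside.

Section 2 contains notation and assumptions, and section 3 defines the direction. In section 4, we prove the lemma on sequences that takes the place of active-set identification. Sections 5 and 6 describe the two algorithms. Their convergence is proved in section 7 and their rates in section 8. Section 9 contains the two negative results, and section 10 has concluding remarks.

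## 2. Preliminaries

Let $C=(c_1,\dots,c_m)^T$. As in [6], let $W(x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $i\in E$ or $c_i(x)\ge0$, and is $0$ otherwise. Put

$$
R(x)=W(x)C(x),\qquad J(x)=W(x)C'(x),\qquad \Phi(x)=\tfrac12r(x)^2 .
$$

Then $r=\|R\|$, and the gradient of $\Phi$ is $g=J^TR=C'^TR$. Our algorithms use only $R$ and $J$. All norms are Euclidean. We write $R_k,J_k,r_k$, and so on for values at the iterate $x_k$, and $R_{k,i}$ for the $i$th component of $R_k$.

*Assumption 1.* On an open convex set $\Omega$, the norms of $C$ and $C'$ are at most $\beta>0$, and $C'$ is Lipschitz continuous with constant $\gamma$.

*Assumption 2.* All iterates and trial points lie in $\Omega$.

*Assumption 3.* The sequence of iterates is infinite and has a limit point $\bar x\in X\cap\Omega$ at which the error bound holds.

Lemma 7.2 will show that Assumptions 2 and 3 are automatic if $x_0$ is close to a solution in $\Omega$ satisfying (1.2), unless the algorithm stops at a solution.

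The map $t\mapsto\max\{t,0\}$ is nonexpansive. Hence, on $\Omega$, the functions $R$ and $g$ are Lipschitz continuous with constants $\beta$ and $\Lambda=\beta(\beta+\gamma)$, respectively.

## 3. The regularized Gauss–Newton direction

The equations $W_kC(x)=0$ need not inherit an error bound from (1.1), as the pair $x_2+x_1^2\le0$, $x_2+2x_1^2\le0$ shows. We therefore regularize. Fix one of the two choices

$$
p=2,\quad\mu(r)=\sqrt r,\qquad\text{or}\qquad p=1,\quad\mu(r)=r\max\{2,\log(1/r)\}^2, \tag{3.1}
$$

and put $\psi(r)=\mu(r)^p$. The first choice has $\psi(r)=r$ and gives the results listed in section 1. The second saves one linear solve. In both cases, $\mu$ is nondecreasing,

$$
\int_0^1\frac{dr}{\mu(r)}<\infty,\qquad\text{and}\qquad r\le\psi(r)\le\mu(r)\le\sqrt r\quad\text{for small }r. \tag{3.2}
$$

Suppose that $g_k\ne0$, and let $\mu_k=\mu(r_k)$. The direction is $d_k=d^{(p)}$, where $d^{(0)}=0$ and

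$$
(J_k^TJ_k+\mu_k\,\mathrm{Id})\,d^{(l)}=-g_k+\mu_kd^{(l-1)},\qquad 1\le l\le p. \tag{3.3}
$$

This requires one factorization.

Let $\sigma_l$ be the positive singular values of $J_k$, with left and right singular vectors $u_l$ and $v_l$. Solving (3.3) in these coordinates gives

$$
d_k=-\sum_l\frac{f(\sigma_l)}{\sigma_l}(u_l^TR_k)\,v_l,\qquad f(\sigma)=1-\Big(\frac{\mu_k}{\sigma^2+\mu_k}\Big)^p. \tag{3.4}
$$

The function $f$ satisfies

$$
\frac{\sigma^2}{\sigma^2+\mu_k}\le f(\sigma)\le\min\Big\{1,\frac{2\sigma^2}{\sigma^2+\mu_k}\Big\}. \tag{3.5}
$$

Put $h_k=-g_k^Td_k=\sum_lf(\sigma_l)(u_l^TR_k)^2$. From (3.4) and (3.5),

$$
\frac{\|g_k\|^2}{\beta^2+\mu_k}\le h_k\le r_k^2,\qquad\|J_kd_k\|^2\le h_k,\qquad\|d_k\|^2\le\frac{2h_k}{\mu_k}. \tag{3.6}
$$

## 4. The locking property

Near the limit, a damped step multiplies the visible residuals by a common factor, up to a small error. An invisible residual may jump. The following lemma shows that the jumps become negligible if the errors are summable.

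LEMMA 4.1. *Let $v_j\in\mathbb R^m$ be unit vectors, let $\alpha_j>0$ be bounded, and let $\varepsilon_j\ge0$ be summable. Suppose that, for all large $j$ and all $i$,*

$$
|v_{j,i}|>\varepsilon_j\quad\Longrightarrow\quad|\alpha_jv_{j+1,i}-v_{j,i}|\le\varepsilon_j. \tag{4.1}
$$

*Then $\alpha_j\to1$.*

*Proof.* Let $B\ge1$ bound the $\alpha_j$, and put $D=2(2B)^m$ and $\delta=1/(2\sqrt m)$. Choose $j_0$ so that (4.1) holds for $j\ge j_0$ and $D\sum_{j\ge j_0}\varepsilon_j\le\delta$. Define $y_j=\alpha_{j_0}\cdots\alpha_{j-1}v_j$, so that $\|y_{j_0}\|=1$.

We claim that $\|y_j\|\le D$ for all $j\ge j_0$. Otherwise, let $N$ be the first index with $\|y_N\|>D$. For $j_0\le j<N$, (4.1) gives

$$
|y_{j,i}|>\delta\quad\Longrightarrow\quad|y_{j+1,i}-y_{j,i}|\le D\varepsilon_j .
$$

Call coordinate $i$ *locked* from the first $j\in[j_0,N]$ at which $|y_{j,i}|>2\delta$. By induction, a locked coordinate stays larger than $\delta$ in absolute value up to index $N$, and its total variation from locking to $N$ is at most $\delta$.

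Start a new block of indices whenever a coordinate becomes locked. This divides $[j_0,N]$ into at most $m+1$ blocks. Within a block, each locked coordinate changes by at most $\delta$, and each unlocked coordinate has absolute value at most $2\delta$. So $\|y_j\|$ exceeds its value at the start of the block by at most $2\sqrt m\,\delta=1$. Passing to the next block multiplies the norm by at most $B$. Numbering the blocks from zero, we obtain $\|y_j\|\le2(2B)^l$ on block $l$. Hence $\|y_N\|\le D$, a contradiction.

By the claim, the partial sums of $\sum_j\log\alpha_j$ are bounded above. On the other hand, (4.1) implies $\alpha_j|v_{j+1,i}|\ge|v_{j,i}|-\varepsilon_j$ for every $i$, so $\alpha_j\ge1-\sqrt m\,\varepsilon_j$. The negative terms of the series are therefore summable. Hence the series converges, and $\alpha_j\to1$. $\square$

## 5. Damped algorithm

We describe the line search in section 5.1 and state the algorithm in section 5.2.

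**5.1. Accepting the step.** For $0<t<1$, define the model and the predicted reduction by

$$
q_k(t)=\tfrac12\|R_k+tJ_kd_k\|^2,\qquad Pred_k(t)=\Phi_k-q_k(t).
$$

By (3.6),

$$
q_k(t)\ge\tfrac12(1-t)^2r_k^2,\qquad\tfrac12th_k\le Pred_k(t)\le th_k. \tag{5.1}
$$

The usual ratio test compares the error of the model with the predicted reduction. We compare it with the predicted value as well, through

$$
\rho_k(t)=\frac{\Phi(x_k+td_k)-q_k(t)}{\min\{Pred_k(t),\,q_k(t)\}}.
$$

ALGORITHM 5.1. Line Search with Margin $\theta\in(0,\frac12]$.

- If $\rho_k(1-\theta)\le\frac12$, set $t_k=1-\theta$. Call the step *long*.
- Otherwise, bisect $[0,1-\theta]$ until a midpoint $t_k$ satisfies $\frac14\le\rho_k(t_k)\le\frac12$. A midpoint replaces the left endpoint if $\rho_k<\frac14$ there, and the right endpoint if $\rho_k>\frac12$. Call the step *short*.
- Set $x_{k+1}=x_k+t_kd_k$.

The following lemma shows that the search is well defined.

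LEMMA 5.2. *Let Assumptions 1 and 2 hold, and let $g_k\ne0$. Then Algorithm 5.1 terminates, and*

$$
\Phi_k-\Phi_{k+1}\ge\tfrac14t_kh_k,\qquad t_k\ge\underline t_k:=\min\Big\{\frac14,\frac{h_k}{4\Lambda\|d_k\|^2}\Big\}. \tag{5.2}
$$

*Proof.* Since $g$ is Lipschitz continuous and $q_k(t)\ge\Phi_k-th_k$, the numerator of $\rho_k(t)$ is at most $\frac12\Lambda t^2\|d_k\|^2$. For $t\le\frac14$ we have $Pred_k(t)\le r_k^2/4\le q_k(t)$, and so $\rho_k(t)\le\Lambda t\|d_k\|^2/h_k$. Thus $\rho_k<\frac14$ on $(0,\underline t_k)$, which gives the bound on $t_k$.

If the bisection were infinite, both endpoints would converge to a point of $[\underline t_k,1-\theta]$. By continuity, $\rho_k$ would be at most $\frac14$ and at least $\frac12$ there, which is impossible. Finally, $\rho_k(t_k)\le\frac12$ gives $\Phi_k-\Phi_{k+1}\ge\frac12Pred_k(t_k)\ge\frac14t_kh_k$. $\square$

**5.2. Summary of the damped algorithm.** Let $\omega:(0,\infty)\to(0,\infty)$ be nonincreasing. We require (1.3) and $\omega(r)\psi(r)\to0$ as $r\to0$.

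ALGORITHM 5.3. The Damped Algorithm. Given $x_0$, for $k=0,1,\dots$ do

- *Step 1.* Stop if $g_k=0$. Otherwise, compute $d_k$ from (3.3).
- *Step 2.* Apply Algorithm 5.1 with $\theta=\min\{\frac12,\omega(r_k)\psi(r_k)\}$.

## 6. Anchored algorithm

A long step ends at $x_k+d_k-\theta d_k$. Its offset from the full step is recomputed at every iteration, so errors in the direction of the offset accumulate. The second algorithm keeps this direction fixed for as long as it works. Its iterations are grouped into *cycles*, numbered by $j$. It uses the choice $p=2$ in (3.1).

ALGORITHM 6.1. The Anchored Algorithm. Given $x_0$, set $j=1$. For $k=0,1,\dots$ do

- *Step 1.* Stop if $g_k=0$. Otherwise, compute $d_k$ from (3.3).
- *Step 2.* If $k$ is the first iteration of cycle $j$, store $u=-d_k/r_k$.
- *Step 3.* Put $\lambda_k=j^4r_k^2$. Test, in this order, whether
$$
\lambda_k(1+\|u\|)\le\tfrac14r_k\qquad\text{and}\qquad r(x_k+d_k+\lambda_ku)\le2\lambda_k. \tag{6.1}
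$$
- *Step 4.* If both tests hold, set $x_{k+1}=x_k+d_k+\lambda_ku$ and $t_k=1$, and call the step *anchored*. Otherwise, apply Algorithm 5.1 with $\theta=\min\{\frac12,j^2r_k\}$, and end the cycle by setting $j:=j+1$.

An anchored step has $r_{k+1}\le r_k/2$, so $\Phi_k-\Phi_{k+1}\ge\frac38r_k^2\ge\frac14h_k$. Therefore every step $s_k=x_{k+1}-x_k$ of either algorithm satisfies (5.2) and

$$
\|s_k\|\le t_k(\|d_k\|+r_k). \tag{6.2}
$$

Every trial point is within $\|d_k\|+r_k$ of $x_k$.

## 7. Convergence results for both algorithms

The results of this section apply to Algorithms 5.3 and 6.1. We begin with global convergence, which does not need the error bound.

THEOREM 7.1. *Let Assumptions 1 and 2 hold. Then the algorithm stops with $g_k=0$, or $g_k\to0$.*

*Proof.* If $\|g_k\|\ge\epsilon>0$, then $\epsilon/\beta\le r_k\le r_0$. By (3.6) and (5.2),

$$
\Phi_k-\Phi_{k+1}\ge\frac14\min\Big\{\frac14,\frac{\mu(\epsilon/\beta)}{8\Lambda}\Big\}\frac{\epsilon^2}{\beta^2+\mu(r_0)}.
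$$

Since $\Phi_k$ is nonnegative and decreasing, this happens only finitely often. $\square$

The next lemma shows that the iterates cannot leave the vicinity of a solution that satisfies the error bound.

LEMMA 7.2. *Let Assumption 1 hold, and let (1.2) hold at $x_*\in X\cap\Omega$. For every sufficiently small closed ball $\mathcal B$ centered at $x_*$, there are a neighborhood $U$ of $x_*$ and a constant $\nu\in(0,1]$ with the following property. Once an iterate lies in $U$, all later iterates and trial points lie in $\mathcal B$, every later step satisfies*

$$
h_k\ge\nu r_k^2,\qquad t_kr_k\le\frac4\nu(r_k-r_{k+1}), \tag{7.1}
$$

*and the algorithm stops at a solution or converges to one.*

*Proof.* For $x$ near $x_*$, let $\hat x$ be a nearest solution. Then $R(x)^TC(\hat x)\le0$. Expanding $C(\hat x)$ about $x$ and using (1.2), we obtain

$$
r(x)^2\le\kappa\,r(x)\|g(x)\|+\tfrac12\gamma\kappa^2r(x)^3 .
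$$

Hence $\|g\|\ge r/(2\kappa)$ on a small ball $\mathcal B\subset\Omega$, of radius $\delta$, say. By (3.6), the first inequality of (7.1) holds whenever $x_k\in\mathcal B$. If the trial points also lie in $\mathcal B$, the second follows from (5.2), because $\Phi_k-\Phi_{k+1}\le r_k(r_k-r_{k+1})$.

Let $G(r)=\int_0^r\big(1+\sqrt{2/\mu(\tau)}\big)\,d\tau$. This is finite by (3.2), and the integrand is nonincreasing. By (3.6), $\|d_k\|+r_k\le r_k(1+\sqrt{2/\mu_k})\le G(r_k)$. Together with (6.2) and (7.1), the first of these inequalities gives

$$
\|s_k\|\le\frac4\nu\big(G(r_k)-G(r_{k+1})\big).
$$

Let $U$ consist of the $x\in\mathcal B$ with $\|x-x_*\|+(1+4/\nu)G(r(x))<\delta$. By induction, after an iterate enters $U$, all iterates and trial points stay in $\mathcal B$, and $\sum\|s_k\|<\infty$. Theorem 7.1 and the inequality $\|g\|\ge r/(2\kappa)$ show that the last iterate, or the limit, is a solution. $\square$

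Under Assumptions 1–3, it follows that $x_k\to\bar x$. Put $e_k=\|x_k-\bar x\|$. From now on, the constants in $O(\cdot)$ may depend on the run, but not on the iteration or the cycle.

The following lemma shows that the linearized equations are nearly consistent along the iterates, although no error bound is assumed for them.

LEMMA 7.3. *Let Assumptions 1, 2, and 3 hold. Then*

$$
r_k/\beta\le e_k=O(r_k),\qquad\|d_k\|=O(r_k),\qquad\|R_k+J_kd_k\|=O(\psi(r_k)r_k). \tag{7.2}
$$

*Moreover, there is $t_{\min}>0$ such that $t_k\ge t_{\min}$ and $r_{k+1}\le(1-\nu t_{\min}/4)r_k$ for all large $k$.*

*Proof.* The inequality $r_k\le\beta e_k$ follows from the Lipschitz continuity of $R$.

There are only finitely many matrices $W_kC'(\bar x)$, and $\|J_k-W_kC'(\bar x)\|\le\gamma e_k$. So there is $\bar\sigma>0$ such that, for large $k$, each singular value of $J_k$ is at most $\gamma e_k$ or at least $\bar\sigma$. From (3.4) and (3.5),

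$$
\|d_k\|\le\Big(\frac1{\bar\sigma}+\frac{2\gamma e_k}{\mu_k}\Big)r_k. \tag{7.3}
$$

Let $\hat e_k=\sup_{l\ge k}e_l$. Combining (6.2), (7.1), and (7.3), and using the monotonicity of $\mu$, we have

$$
\hat e_k\le\sum_{l\ge k}\|s_l\|\le\frac4\nu\Big(1+\frac1{\bar\sigma}\Big)r_k+\frac{8\gamma}\nu\,\hat e_k\int_0^{r_k}\frac{dr}{\mu(r)}.
$$

The integral tends to zero, so $\hat e_k=O(r_k)$. Then (7.3) and $\mu_k\ge r_k$ give $\|d_k\|=O(r_k)$. The bounds on $t_k$ and $r_{k+1}$ now follow from (5.2) and (7.1).

An inequality that is strict at $\bar x$ is strict at $x_k$ for large $k$. Hence $W_kC(\bar x)=0$, and so

$$
\|R_k-J_k(x_k-\bar x)\|\le\tfrac12\gamma e_k^2 .
$$

By (3.4), $R_k+J_kd_k=B_kR_k$, where $B_k=\mu_k^p(J_kJ_k^T+\mu_k\,\mathrm{Id})^{-p}$. We have $\|B_k\|\le1$ and $\|B_kJ_k\|\le\max\{\gamma e_k,\beta\mu_k^p/\bar\sigma^{2p}\}$. Therefore

$$
\|R_k+J_kd_k\|\le\|B_kJ_k\|e_k+\tfrac12\gamma e_k^2=O(\psi(r_k)r_k).\qquad\square
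$$

## 8. Rates of convergence of the two algorithms

For an iteration that uses the line search, define

$$
\alpha_k=\frac{r_{k+1}}{(1-t_k)r_k}.
$$

We start with a lemma that is needed for both rates. Its last part is the purpose of the lower bound in the line search.

LEMMA 8.1. *Let Assumptions 1, 2, and 3 hold. There are constants $K_1,\xi>0$ such that, with $\varepsilon_k=K_1\psi(r_k)/(1-t_k)$, every line-search iteration with $k$ large satisfies the following.*

i. *If $R_{k,i}\ne0$, then $|R_{k+1,i}-(1-t_k)R_{k,i}|\le\varepsilon_k(1-t_k)r_k$.*

ii. *$\alpha_k\le\frac54(1+\varepsilon_k)$.*

iii. *If the step is short, then $\alpha_k\ge1+\xi$.*

*Proof.* i. If $R_{k,i}\neq0$, constraint $i$ is in the model. Taylor's theorem and (7.2) give

$$
c_i(x_{k+1})=(1-t_k)R_{k,i}+t_k(R_k+J_kd_k)_i+O(r_k^2)=(1-t_k)R_{k,i}+O(\psi(r_k)r_k).
$$

If $i\in I$, then $R_{k,i}>0$, so taking the positive part of the left side does not increase the error.

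ii. By (7.2), $\|R_k+t_kJ_kd_k\|\le(1+\varepsilon_k)(1-t_k)r_k$ if $K_1$ is large enough. Also, $\rho_k(t_k)\le\frac12$ gives $\Phi_{k+1}\le\frac32q_k(t_k)$, and $\sqrt{3/2}<\frac54$.

iii. By (5.1) and (7.1), $Pred_k(t_k)\ge\nu t_{\min}\Phi_k\ge\nu t_{\min}q_k(t_k)$. Thus $\rho_k(t_k)\ge\frac14$ gives $\Phi_{k+1}\ge(1+\nu t_{\min}/4)q_k(t_k)$. By (5.1), $\alpha_k^2\ge1+\nu t_{\min}/4$. $\square$

Now we present the rate of the damped algorithm.

THEOREM 8.2. *Let Assumptions 1, 2, and 3 hold for Algorithm 5.3. Then all but finitely many steps are long, $x_k\to\bar x$ Q-superlinearly, and*

$$
\lim_{k\to\infty}\frac{r_{k+1}}{\omega(r_k)\psi(r_k)r_k}=1 .
$$

*Thus $r_{k+1}\sim\omega(r_k)r_k^2$ if $p=2$, and $r_{k+1}\sim\omega(r_k)r_k^2\log^2(1/r_k)$ if $p=1$.*

*Proof.* We consider only large $k$. Since $1-t_k\ge\omega(r_k)\psi(r_k)$, we have $\varepsilon_k\le K_1/\omega(r_k)$. This tends to zero by (1.3), so $\alpha_k\le2$.

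We show that $\sum\varepsilon_k<\infty$. If $1-t_k\ge r_k^{1/4}$, then $\varepsilon_k\le K_1r_k^{1/4}$ by (3.2). These terms are summable because $r_k$ decreases geometrically. At every other index,

$$
r_{k+1}\le2r_k^{5/4}\le r_k^{6/5}.
$$

Since $(6/5)^4>2$, for each $j$ at most four of these indices have $\log(1/r_k)\in[2^j,2^{j+1})$. Their total contribution is at most $4K_1\sum_j1/\omega(e^{-2^j})$, which is finite.

By Lemma 8.1(i), the unit vectors $v_k=R_k/r_k$ satisfy (4.1). Lemma 4.1 gives $\alpha_k\to1$. By Lemma 8.1(iii), only finitely many steps are short. Hence $1-t_k=\omega(r_k)\psi(r_k)$ for all large $k$, which proves the limit. Finally, $e_{k+1}/e_k\to0$ by (7.2). $\square$

The proof does not require $W_k$ to become constant. Inequalities with relatively small residuals may keep entering and leaving the model.

For the anchored algorithm, we apply Lemma 4.1 to whole cycles.

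THEOREM 8.3. *Let Assumptions 1, 2, and 3 hold for Algorithm 6.1. Then all but finitely many steps are anchored, and*

$$
r_{k+1}=O(r_k^2),\qquad\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^2).
$$

*Proof.* It suffices to show that there are finitely many cycles, since the rates then follow from (6.1) and (7.2). Suppose that there are infinitely many.

Let cycle $j$ consist of the iterations $a,\dots,b$, where $a$ and $b$ depend on $j$. Steps $a,\dots,b-1$ are anchored, and step $b$ uses the line search. Since $a\ge j-1$, Lemma 7.3 gives

$$
j^4r_a\to0,\qquad\|u\|=O(1). \tag{8.1}
$$

We consider only large $j$. Then the first test in (6.1) holds throughout the cycle, and the margin at step $b$ is $j^2r_b$. We will show that the second test also holds at iteration $b$, which is a contradiction.

First, we show that errors do not accumulate within the cycle. Put $v_j=R_a/r_a$, and define the scales

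$$
\pi_a=r_a,\qquad\pi_{k+1}=\lambda_k\quad(a\le k<b).
$$

By (6.1), $r_k\le2\pi_k$ for $a\le k\le b$. We claim that

$$
|v_{j,i}|>j^{-2}\quad\Longrightarrow\quad|R_{k,i}/\pi_k-v_{j,i}|\le j^{-2}\quad\text{for }a\le k\le b. \tag{8.2}
$$

Fix such an $i$. By (7.2) with $\psi(r)=r$, we have $c_i'(x_a)u=v_{j,i}+O(r_a)$. Since $\|x_k-x_a\|\le e_k+e_a=O(r_a)$, the same estimate holds for $c_i'(x_k)u$.

The claim is trivial for $k=a$. If it holds for some $k<b$, then $R_{k,i}\ne0$, so constraint $i$ is in the model at $x_k$. By (7.2) and (8.1),

$$
c_i(x_{k+1})=(R_k+J_kd_k)_i+\lambda_kc_i'(x_k)u+O(r_k^2)=\lambda_k\big(v_{j,i}+O(j^{-4})\big).
$$

If $i\in I$, then $v_{j,i}>0$, and taking the positive part does not increase the error. The constant in the last term is independent of $j$ and $k$. This proves (8.2).

Next, we show that step $b$ is long. We have $\varepsilon_b\le K_1j^{-2}$, and so $\alpha_b\le2$. Put

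$$
\hat\alpha_j=\frac{r_{b+1}}{(1-t_b)\pi_b}=\alpha_b\frac{r_b}{\pi_b}\le4 .
$$

The next cycle has $v_{j+1}=R_{b+1}/r_{b+1}$. Hence (8.2) and Lemma 8.1(i) give

$$
|v_{j,i}|>j^{-2}\quad\Longrightarrow\quad|\hat\alpha_jv_{j+1,i}-v_{j,i}|\le(1+2K_1)j^{-2}.
$$

By Lemma 4.1, $\hat\alpha_j\to1$. Also, (8.2) implies $r_b/\pi_b\ge1-\sqrt m\,j^{-2}$. Therefore $\limsup_{j}\alpha_b\le1$, and step $b$ is long for large $j$ by Lemma 8.1(iii).

It follows that $t_b=1-j^2r_b$ and $r_{b+1}\le2j^2r_b^2$. By (7.2),

$$
\|x_b+d_b-\bar x\|\le e_{b+1}+j^2r_b\|d_b\|=O(j^2r_b^2)=o(\lambda_b). \tag{8.3}
$$

We also have $\|x_a+d_a-\bar x\|=O(\lambda_a)=o(r_a)$. If $a=b$, this follows from (8.3). If $a<b$, it follows from $x_{a+1}=x_a+d_a+\lambda_au$ and $e_{a+1}=O(r_{a+1})=O(\lambda_a)$. Thus $u=(x_a-\bar x)/r_a+o(1)$. With $\tau=\lambda_b/r_a\in(0,1)$, the trial point of (6.1) at iteration $b$ is

$$
y=x_b+d_b+\lambda_bu=\bar x+\tau(x_a-\bar x)+o(\lambda_b).
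$$

Taylor's theorem at $\bar x$ now gives

$$
C(y)=(1-\tau)C(\bar x)+\tau C(x_a)+O(\tau e_a^2)+o(\lambda_b).
$$

The residual is a convex, 1-Lipschitz function of the vector $C$, and it vanishes at $C(\bar x)$. Since $\tau e_a^2=O(\lambda_br_a)$, we conclude that

$$
r(y)\le\tau r_a+o(\lambda_b)=(1+o(1))\lambda_b .
$$

So the second test in (6.1) holds at iteration $b$ for large $j$. This is the required contradiction. $\square$

## 9. Examples

In section 9.1, we show that full steps can be slow on a regular problem. In section 9.2, we show that (1.3) cannot be weakened.

**9.1. Full steps.** We need the following facts about the algorithms of [6].

Suppose that the model contains only one constraint, a violated inequality $c_i$, and that $s=-c_i\nabla c_i/\|\nabla c_i\|^2$ fits in the trust region. Then both algorithms try $s$ and predict the reduction $\frac12c_i^2$ [6, Algorithms 5.1, 6.2, and 6.3]. They accept $s$ if the ratio of actual to predicted reduction is at least $\eta_1\in(0,1)$, and the next radius is then at least $\|s\|$ [6, section 5.3]. The initial radius is the length of the first Cauchy step, which here is $\|s\|$ [6, section 9.1].

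THEOREM 9.1. *Let $0<\chi<\sqrt{1-\eta_1}$, and let $y_1,y_2\in\mathbb R^2$ be unit vectors with $y_1^Ty_2=-\chi$. Consider*

$$
c_i(x)=y_i^Tx-\tfrac12\|x\|^2\le0,\qquad i=1,2.
$$

*From a nonempty open set of starting points, both algorithms of [6] accept every full step and converge to the origin with $r_{k+1}/r_k\to\chi$.*

*Proof.* Put $N=4/(\chi(1-\chi))$. For small $\delta>0$, let $U$ be the set of $x$ such that

$$
\|x\|+Nr(x)<\delta\qquad\text{and}\qquad c_i(x)>0>c_l(x)>-\delta c_i(x)
$$

for $(i,l)=(1,2)$ or $(2,1)$. This set is open. It is nonempty because $C$ is a diffeomorphism near the origin.

Let $x\in U$ and $r=c_i(x)$. The full step has $\|s\|=r(1+O(\delta))$, and

$$
c_i(x+s)=-\tfrac12\|s\|^2,\qquad c_l(x+s)=c_l(x)+r\big(\chi+O(\|x\|)\big). \tag{9.1}
$$

Hence the new residual is $r^+=c_l(x+s)=r(\chi+O(\delta))$. For small $\delta$, we have $\frac12\|s\|^2<\delta r^+$ because $r<\delta\chi/4$, and $\|s\|+Nr^+\le Nr$ because $N(1-\chi)\ge4$. So $x+s\in U$, with the two indices exchanged.

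The ratio of actual to predicted reduction is $1-\chi^2+O(\delta)>\eta_1$, so the step is accepted. The next full step is shorter than $s$ and therefore fits in the next trust region. By induction, the iterates stay in $U$ and $C(x_k)\to0$ geometrically. Thus $x_k\to0$. The satisfied constraint at $x_k$ has the value $-\frac12\|s_{k-1}\|^2=O(r_k^2)$, and (9.1) gives $r_{k+1}/r_k\to\chi$. $\square$

With the value $\eta_1=10^{-4}$ used in [6], one may take $\chi=0.9999$.

**9.2. Arbitrary damping.** Let $d^{\rm gn}(x)=-J(x)^\dagger R(x)$ be the minimum-norm Gauss–Newton step. Fix $K\ge0$. We consider all sequences such that, for large $k$,

$$
\|x_{k+1}-x_k-t_kd^{\rm gn}(x_k)\|\le Kr_k^2\quad\text{for some }t_k\in[0,1]. \tag{9.2}
$$

The step lengths and the perturbations may be chosen with full knowledge of the problem.

Identify $\mathbb R^2$ with $\mathbb C$, put $M=48K+1$, and define

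$$
H(x)=M(3+\mathrm i)|x|x,\qquad F(x)=x+H(x)=F_1(x)+\mathrm iF_2(x).
$$

The system is

$$
F_2(x)=0,\qquad F_1(x)-2F_2(x)\le0,\qquad F_2(x)-2F_1(x)\le0. \tag{9.3}
$$

Its Jacobian is Lipschitz continuous. The constraints force $F=0$, so the origin is the only solution. The residual is a continuous, positively homogeneous function of $F$ that vanishes only at $F=0$. Hence $r(x)$ is comparable to $|x|$ near the origin, and (1.2) holds. Also, $r(x)^2\le11|F(x)|^2\le12|x|^2$ there.

THEOREM 9.2. *For the system (9.3), let $x_k\ne0$ converge to the origin and satisfy (9.2). If $r_{k+1}/r_k\to0$, then*

$$
\sum_k\frac{r_k^2}{r_{k+1}}<\infty. \tag{9.4}
$$

*Consequently, if $r_{k+1}=O(\omega(r_k)r_k^2)$ for a positive nonincreasing $\omega$ with $r\omega(r)\to0$ as $r\to0$, then (1.3) holds. In particular, the convergence is not Q-quadratic.*

*Proof.* Both inequalities are strict exactly when $F(x)$ lies in the open sector

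$$
S=\{z\neq0:\ \arctan\tfrac12<\arg z<\arctan2\},
$$

whose opening is $\arctan\frac34$.

Suppose that $F(x_k)\in S$ and $k$ is large. Then $\operatorname{Re}x_k\ge|x_k|/3$, and only the equality is in the model. Since $\nabla F_2=(0,1)^T+O(|x|)$, we have $\operatorname{Re}d^{\rm gn}(x_k)=O(|x_k|^2)$. Hence $|x_{k+1}|\ge|x_k|/4$. Superlinear convergence therefore forces $F(x_k)\notin S$ for all large $k$.

If $x$ is small and $F(x)\notin S$, the model contains two independent linear forms in $F$, so $d^{\rm gn}(x)=-F'(x)^{-1}F(x)$. By homogeneity, $H'(x)x=2H(x)$, and thus

$$
x+d^{\rm gn}(x)=F'(x)^{-1}H(x)=H(x)+O(|x|^3).
$$

Since $Kr_k^2\le\frac14M|x_k|^2$, (9.2) gives

$$
\frac{x_{k+1}}{x_k}=1-t_k+M|x_k|\zeta_k,\qquad|\zeta_k-t_k(3+\mathrm i)|\le\tfrac14+O(|x_k|). \tag{9.5}
$$

The left side tends to zero, so $t_k\to1$ and $|\zeta_k-(3+\mathrm i)|\le\frac12$ for large $k$. As $t_k\le1$, the angle $\varphi_k=\arg(x_{k+1}/x_k)$ satisfies

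$$
0<\varphi_k\le\arctan\tfrac35,\qquad\sin\varphi_k\ge\frac{M|x_k|^2}{2|x_{k+1}|}.
$$

Because $F(x_k)/x_k\to1$, the iterates eventually avoid a fixed subsector of $S$ with opening greater than $\arctan\frac35$. They always rotate in the same sense and cannot jump over this subsector. Hence $\sum\varphi_k<\infty$, which proves (9.4).

Now suppose that $r_{k+1}=O(\omega(r_k)r_k^2)$. Then the convergence is superlinear, and (9.4) gives $\sum_k1/\omega(r_k)<\infty$. It also gives $r_{k+1}\ge r_k^2$ for large $k$. So there is an integer $j_0$ with $r_k\ge e^{-2^{k+j_0}}$ for all large $k$. Since $\omega$ is nonincreasing, (1.3) follows. A constant $\omega$ violates (1.3), which proves the last assertion. $\square$

Finite termination does not avoid this bound. The estimate $|x_{k+1}|\ge|x_k|/4$ and the real part of (9.5) show that a step (9.2) from a small nonzero point cannot end at the origin.

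The theorem also covers the direction (3.3) with $p=2$. Near the origin, the positive singular values of $J$ exceed $\frac13$, so (3.4) gives $\|d_k-d^{\rm gn}(x_k)\|\le3^5r_k^2$. With $K=3^5$, Theorems 8.2 and 9.2 therefore apply to the same system and the same direction, and (1.3) is both sufficient and necessary.

## 10. Concluding remarks

Under a Lipschitz continuous Jacobian and the error bound (1.2), the information used in [6] is enough for Q-quadratic convergence. What matters is where the step ends. A full step can hide the inequalities that the next step needs, and may give only a linear rate. Damping along the regularized Gauss–Newton direction guarantees exactly the rates described by (1.3). An offset in a stored direction gives the quadratic rate.

These results have limits. The rates are asymptotic along each run. Unlike [7] and [12], we give no contraction estimate that is uniform on a neighborhood, and we do not bound the number of short steps or cycles. The lower bound concerns steps of the form (9.2), and the system (9.3) is not twice differentiable at its solution. The analysis assumes exact arithmetic, and we report no numerical experiments.

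Two questions seem worth pursuing. One is whether the number of cycles of Algorithm 6.1 is bounded uniformly over starting points near a solution. The other is whether the results extend to matrix inequalities, where the finite family of limiting matrices used in Lemma 7.3 becomes a continuum.
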